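# A Lower Bound for Saddle-Point Problems with a Well-Conditioned Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex–strongly concave saddle-point problems with a bilinear coupling, Alkousa, Gasnikov, Dvinskikh, Kovalev, and Stonyakin obtained the estimate $\tilde O(\chi\sqrt{\kappa_x\kappa_y})$. Here $\kappa_x,\kappa_y$ are the condition numbers in the two groups of variables, and $\chi$ is the ratio of the extreme nonzero singular values of the coupling matrix. We consider nonlinear couplings with a Lipschitz gradient whose mixed Hessian satisfies the same spectral condition almost everywhere. For $\kappa_x,\kappa_y\ge2$, with $\chi$ and $\kappa_x\kappa_y$ above absolute constants, every deterministic first-order method needs $\Omega(\chi\sqrt{\kappa_x\kappa_y}/\ln^3(\kappa_x\kappa_y))$ calls in the worst case. For bilinear couplings, $\tilde O(\chi(\sqrt{\kappa_x}+\sqrt{\kappa_y}))$ calls suffice. Thus the product can be improved to a sum in the bilinear case, but not in the nonlinear case. The lower bound is not claimed for couplings with a continuous Hessian.

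**Keywords:** saddle-point problem, lower complexity bound, nonlinear coupling, convex integration.

## 1. Introduction

The complexity of accelerated methods for the problem
$$\min_x\max_y\ \{S(x,y):=r(x)+F(x,y)-h(y)\}\tag{1}$$
usually grows with the strength of the coupling $F$. There is an exception when $F(x,y)=\langle x,By\rangle$ and the nonzero singular values of $B$ lie in an interval $[\sigma,\chi\sigma]$. Alkousa et al. [1] showed that in this case
$$\tilde O\big(\chi\sqrt{\kappa_x\kappa_y}\big)\tag{2}$$
multiplications by $B$ and $B^{\mathrm T}$ suffice, however large $\sigma$ is. The reason is that maximization in $y$ creates strong convexity in $x$ on the range of $B$. The main estimates of [1] are extended there to nonlinear couplings, but (2) is stated only for bilinear ones.

This paper asks how far (2) can be improved. For bilinear couplings, the product of the two square roots can be replaced by their sum. Our main result is that no such improvement is possible when the condition on $B$ is imposed, almost everywhere, on the mixed Hessian of a nonlinear $F$. On a wide range of $\sigma$, the usual lower bound for couplings with arbitrary singular values remains valid.

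The proof has two parts. First, we add to the classical bilinear chain an entropy-type regularizer that makes the small singular values subordinate to the curvature and reveals no new coordinates. Second, we use this curvature to remove the small singular values by fine oscillations, without changing any answer given to the method.

Section 2 states the problem. Section 3 reviews the known estimates and formulates the results. Section 4 states four lemmas and derives the lower bound from them. The remaining proofs are in the appendices.

## 2. Problem statement

The variables in (1) range over finite-dimensional Euclidean spaces. The functions $r,F,h$ are differentiable, $r$ and $h$ are $\mu_x$- and $\mu_y$-strongly convex, and $F$ is convex in $x$ and concave in $y$. We assume that
$$\begin{aligned}\|\nabla_xS(x,y)-\nabla_xS(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yS(x,y)-\nabla_yS(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.\end{aligned}\tag{3}$$
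Thus $L_x$ and $L_y$ include the curvature of $F$. By Rademacher's theorem, the mixed Hessian exists almost everywhere. The spectral condition is that
$$\text{the singular values of }\nabla^2_{xy}F(x,y)\text{ lie in }\{0\}\cup[\sigma,L_{xy}]\text{ for almost all }(x,y).\tag{4}$$
For $z=(x,y)$, put $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Also put
$$\kappa_x=\frac{L_x}{\mu_x},\quad\kappa_y=\frac{L_y}{\mu_y},\quad\chi=\frac{L_{xy}}\sigma,\quad\mu=\sqrt{\mu_x\mu_y},\quad\Lambda=\ln(\kappa_x\kappa_y).$$

One oracle call returns the values and gradients of $r,F,h$ at a point. A deterministic method knows all the constants and chooses its queries and its output arbitrarily from the previous answers. Let $z^*$ be the saddle point. We denote by $\mathcal N(\sigma,L_{xy})$ the least number of calls with which such a method can guarantee
$$\|z^{\rm out}-z^*\|_\mu\le\tfrac12\|z^*\|_\mu\tag{5}$$
for all problems satisfying (3) and (4), in all dimensions. In our statements, $\tilde O$ hides a power of $\ln\big(\kappa_x\kappa_y\chi(2+L_{xy}/\mu)\big)$.

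## 3. Main results

We first list the closest known results.

1) Estimate (2) is statement (iii) of [1], formula (29) in the arXiv version. There $h$ is assumed to be prox-friendly.

2) For bilinear $F$ without condition (4), the distance to $z^*$ is reduced by any fixed factor in
$$O\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+L_{xy}/\mu\big)\tag{6}$$
calls; see, for example, [3, Theorem 2.2]. This order is optimal [2]. Lower bounds on the singular values are exploited optimally in [5], under range conditions on the gradients of $r$ and $h$, and in [6] for affine constraints.

3) For nonlinear $F$ without condition (4), Podlipnova et al. [3, Theorem 2.4] proved that the complexity of (5) is
$$\Theta\Big(\sqrt{\kappa_x+\kappa_y+(L_{xy}/\mu)\sqrt{\kappa_x\kappa_y}+(L_{xy}/\mu)^2}\Big)=O\big(\sqrt{\kappa_x\kappa_y}+L_{xy}/\mu\big).\tag{7}$$
The upper bound on the right goes back to [4].

4) Products of square roots of condition numbers are optimal, up to logarithms, for minimizing a sum of non-interacting functions of different scales through the gradient of the sum [7]. That lower bound does not apply to the partial-gradient oracle considered here.

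Our main result is the following. Put $c_0=2\cdot10^{-7}$. We have not tried to optimize the constants.

**Theorem 1.** *Let $\kappa_x,\kappa_y\ge2$, $\chi\ge820$, and*
$$\mu\le\sigma\le c_0\sqrt{L_xL_y}/\Lambda^3.$$
*Then*
$$\mathcal N(\sigma,L_{xy})>\frac{L_{xy}}{1000\sqrt{\mu_x\mu_y}}.$$
*This holds even if $r=\frac{\mu_x}2\|\cdot\|^2$ and $h=\frac{\mu_y}2\|\cdot\|^2$ are known to the method.*

By (7), the bound is sharp up to an absolute factor whenever $L_{xy}\ge\sqrt{L_xL_y}$. Taking the largest admissible $\sigma$, and using (7) for the upper bound, we obtain the next statement.

**Corollary.** *Let $\kappa_x,\kappa_y\ge2$, $\chi\ge820$, and $c_0\sqrt{\kappa_x\kappa_y}\ge\Lambda^3$. Then, with absolute constants $c_1,c_2>0$,*
$$c_1\frac{\chi\sqrt{\kappa_x\kappa_y}}{\ln^3(\kappa_x\kappa_y)}\le\sup_{0<\sigma\le\sqrt{L_xL_y}}\mathcal N(\sigma,\chi\sigma)\le c_2\,\chi\sqrt{\kappa_x\kappa_y}.$$

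For comparison, we show by standard preconditioning that no bilinear example can give this lower bound.

**Theorem 2.** *If (3) and (4) hold and $\nabla^2_{xy}F$ is constant, then, for every $\sigma>0$, accuracy (5) is reached in $\tilde O\big(\chi(\sqrt{\kappa_x}+\sqrt{\kappa_y})\big)$ calls.*

For example, let $\kappa_x=\kappa_y=\kappa$ and $\chi=820$. Up to logarithms, bilinear problems cost at most $\sqrt\kappa$, while nonlinear ones can cost $\kappa$. Without condition (4), the ratio between (7) and (6) is at most of order $\kappa^{1/4}$.

**Remark.** The examples have a Lipschitz gradient, which is the regularity assumed in [1, 3]. The construction does not make their Hessian continuous or the rank of their mixed Hessian constant.

## 4. Auxiliary statements and proof of the main result

Assume the hypotheses of Theorem 1, and put
$$s=\frac{\sqrt{L_xL_y}}{1230\,\sigma}\ge3840\Lambda^3.$$
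Separate rescalings of $x$ and $y$ preserve $s,\kappa_x,\kappa_y,\chi$, the ratio $\sigma/\mu$, and criterion (5). We may therefore assume that $L_x=L_y=6s^2$, so that $\sigma=s/205$. Set
$$n=\Big\lfloor\frac s{40\mu}\Big\rfloor,\qquad m=\Big\lfloor\frac\chi{410}\Big\rfloor-1,\qquad N=nm,\qquad\nu=\min\Big\{1,\frac1{\mu_x},\frac1{\mu_y}\Big\}.$$
Then $n\ge s/(80\mu)$ and $m\ge\chi/1230$. The hypotheses give
$$N\ge\frac{L_{xy}}{480\mu},\qquad(2m+2)s\le L_{xy},\qquad\Lambda\ge\max\{2,\,2\ln(n+1)\}.\tag{8}$$

The *blocks* of a symmetric matrix $\begin{pmatrix}A&B\\B^{\mathrm T}&-C\end{pmatrix}$ are $A,B,C$. We write $A[\xi]=\langle A\xi,\xi\rangle$. Let $E_p$ be the space of pairs $(x,y)$ in which both vectors vanish after the $p$th coordinate. Let
$$\mathcal M=\{t\in\mathbb R^n:1\ge t_1\ge\dots\ge t_n\ge0\}.$$

The first lemma provides the regularizer. It is built from a variant of the dilated entropy used for sequential games [9] and the Moreau envelope of a saddle function [10].

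**Lemma 1.** *For any $\theta,\rho_x,\rho_y>0$, there is a convex–concave $C^1$ function $\Gamma$ on $\mathbb R^n\times\mathbb R^n$ with the following properties.*

*(a) $\Gamma(x,y)\le3\theta\Lambda$ if $x\in\rho_x\mathcal M$, and $\Gamma(x,y)\ge-3\theta\Lambda$ if $y\in\rho_y\mathcal M$.*

*(b) $\nabla\Gamma(E_p)\subset E_p$ for $0\le p\le n$.*

*(c) $\Gamma$ is a pointwise limit of $C^\infty$ functions whose Hessian blocks everywhere satisfy $0\preceq A,C\preceq I$ and*
$$\|B^{\mathrm T}\xi\|^2\le A[\xi],\qquad\|B\eta\|^2\le C[\eta],\qquad|\langle\xi,B\eta\rangle|\le4\Lambda^3\sqrt{A[\xi]C[\eta]}.\tag{9}$$
*Moreover, for all $\xi,\eta$ there are $\xi',\eta'$ such that $\|\xi-\xi'\|^2\le A[\xi]$, $\|\eta-\eta'\|^2\le C[\eta]$, and, with $\xi'_0=0$,*
$$\Big|\sum_{l=1}^n\eta'_l(\xi'_{l-1}-\xi'_l)\Big|\le\frac{2\Lambda^2\rho_x\rho_y}\theta\sqrt{A[\xi]C[\eta]}.\tag{10}$$

Adding $\Gamma$ to a bilinear chain of the kind used in [2] gives the next lemma.

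**Lemma 2.** *There is a convex–concave $C^1$ function $F_0$ on $\mathbb R^N\times\mathbb R^N$ with the following properties.*

*(a) $\nabla F_0(E_p)\subset E_{p+1}$ for $0\le p<N$.*

*(b) The saddle point $z^*=(x^*,y^*)$ of $F_0+\frac{1+\nu}2(\mu_x\|x\|^2-\mu_y\|y\|^2)$ satisfies*
$$\mu_x\sum_{j>N/2}(x_j^*)^2>\tfrac14\|z^*\|_\mu^2.$$

*(c) $F_0$ is a pointwise limit of $C^\infty$ functions whose Hessian blocks everywhere satisfy $0\preceq A,C\preceq I$ and, for all $\xi,\eta$,*
$$\|B\|\le2ms+1,\qquad|\langle\xi,B\eta\rangle|\le\frac{10}s\sqrt{s^2A[\xi]+\|B^{\mathrm T}\xi\|^2}\,\sqrt{s^2C[\eta]+\|B\eta\|^2}.\tag{11}$$

When $A=C=0$, the second inequality in (11) says that $B$ has no singular values in $(0,s/10)$. It is thus a relaxed form of (4). The next two lemmas turn it into (4) itself.

For a set $\mathcal K$ of symmetric matrices, let $\mathcal K^{\rm lc}$ be its lamination hull. This is the smallest superset of $\mathcal K$ that contains the segment between any two of its elements whose difference has rank one.

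**Lemma 3.** *For each $d$, there is a bounded set $\mathcal K$ of symmetric matrices, with primal variables $(x,v)\in\mathbb R^{2d}$ and dual variables $(y,u)\in\mathbb R^{2d}$, that has the following properties.*

*(a) The blocks of each matrix in $\mathcal K$ satisfy $0\prec A,C\prec3s^2I$, and the singular values of $B$ lie in $\{0\}\cup(\sigma,L_{xy})$.*

*(b) $\mathcal K^{\rm lc}$ is open.*

*(c) If $d\times d$ matrices $A,B,C$ satisfy $0\prec A,C\preceq2I$ and (11), then $\mathcal K^{\rm lc}$ contains the Hessian of*
$$\tfrac12A[x]+\langle x,By\rangle-\tfrac12C[y]+\tfrac{s^2}2(\|v\|^2-\|u\|^2).$$

The last lemma is a form of the convex integration theorem of Gromov and Müller–Šverák [11, 12]; see [13] for Hessians. We include a proof of the version needed.

**Lemma 4.** *Let $\mathcal K$ be bounded, let $\mathcal K^{\rm lc}$ be open, and let $\mathcal K_0\subset\mathcal K^{\rm lc}$ be compact. Let $f$ be a pointwise limit of $C^\infty$ functions on a Euclidean space whose Hessians lie in $\mathcal K_0$. For every finite set $Z$, there is a function $g$ with a Lipschitz gradient such that $g=f$ and $\nabla g=\nabla f$ on $Z$, and $\nabla^2g\in\overline{\mathcal K}$ almost everywhere.*

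**Proof of Theorem 1.** Consider a method that makes $T\le L_{xy}/(1000\mu)$ calls. By (8), $T\le N/2$. Put $d=3N$ and use the variables of Lemma 3, with $r,h$ as in the theorem. For a $d\times N$ matrix $Q$ with orthonormal columns $q_j$, define
$$F_Q=F_0(Q^{\mathrm T}x,Q^{\mathrm T}y)+\frac\nu2\big(\mu_x\|x\|^2-\mu_y\|y\|^2\big)+\frac{s^2}2\big(\|v\|^2-\|u\|^2\big).$$

We choose $Q$ by the resisting-oracle argument [8]. Before answering query $t$, choose a unit vector $q_t$ orthogonal to the earlier columns and to the $x$- and $y$-parts of the first $t$ queries. After the output is given, choose the remaining columns orthogonal to all these vectors and to $x^{\rm out}$. Each choice involves at most $N+2T<d$ constraints.

At query $t$, we have $(Q^{\mathrm T}x,Q^{\mathrm T}y)\in E_{t-1}$. By Lemma 2(a), the answer depends only on $q_1,\dots,q_t$, so the procedure is consistent. The saddle point of $r+F_Q-h$ is $(Qx^*,0;Qy^*,0)$. By Lemma 2(b),
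$$\mu_x\|x^{\rm out}-Qx^*\|^2\ge\mu_x\sum_{j>T}(x_j^*)^2>\tfrac14\|z^*\|_\mu^2.\tag{12}$$

Inequalities (11) are preserved by the embedding $Q$ and by increasing $A$ and $C$. Hence $F_Q$ is a pointwise limit of smooth functions whose Hessians have the form in Lemma 3(c), with $A\succeq\nu\mu_xI$ and $C\succeq\nu\mu_yI$. These matrices form a compact subset of $\mathcal K^{\rm lc}$.

Apply Lemma 4 to $F_Q$, with $Z$ consisting of the queries and the saddle point. Call the resulting function $F$. By Lemma 3(a), $F$ is convex–concave and satisfies (4). Since $\mu_x,\mu_y\le3s^2$, the function $S=r+F-h$ satisfies (3).

The method receives the same answers on $F$ as on $F_Q$, so it returns the same output. The gradient of $S$ vanishes at the old saddle point, so the saddle point is unchanged as well. Thus (12) shows that (5) fails. ∎

## 5. Conclusion

Estimate (2) can be improved to a sum for bilinear couplings. For couplings satisfying (4) with $\sigma\le\sqrt{L_xL_y}$, under the hypotheses of the Corollary, $\chi\sqrt{\kappa_x\kappa_y}$ is the worst-case deterministic complexity up to a factor $\ln^3(\kappa_x\kappa_y)$.

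We have not determined the complexity for twice continuously differentiable couplings, for randomized methods, or for $\sigma\gg\sqrt{L_xL_y}$.

## Appendices

### A1. Proof of Lemma 1

**A game on monotone sequences.** Put $\delta=1/n$ and $\Omega=\mathcal M+\delta\mathbf 1$. For $a,b\in\Omega$, set $a_0=b_0=1+\delta$ and
$$\alpha_l=1-\frac{a_{l+1}}{a_l},\qquad\beta_l=1-\frac{b_{l+1}}{b_l},\qquad0\le l<n.$$
These numbers lie in $[0,n/(n+1)]$, and
$$\sum_l(\alpha_l+\delta)\le\ln(a_0/a_n)+1\le\Lambda.$$
Define
$$\psi(t)=(t+\delta)\ln(1+t/\delta)+(1-t)\ln(1-t)-\Lambda t.$$
Then $\psi(0)=0$. On $[0,n/(n+1)]$, (8) gives
$$-\Lambda\le\psi'\le0,\qquad\psi''(t)\ge\frac1{(t+\delta)(1-t)}.$$
Let
$$\Phi(a,b)=\sum_{l=0}^{n-1}a_lb_l\big[\psi(\alpha_l)-\psi(\beta_l)\big]+\Lambda\delta\sum_{l=1}^n(a_l-b_l).$$
The function $a_l\psi(\alpha_l)$ is the perspective of a convex function. Therefore $\Phi$ is convex–concave, and clearly $\Phi(a,b)=-\Phi(b,a)$. Since $\sum a_l\alpha_l\le1$ and $b_l\le2$, the sum $\sum a_lb_l\psi(\alpha_l)$ lies in $[-2\Lambda,0]$. Hence $|\Phi|\le3\Lambda$.

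Suppose that $b_l=\delta$ for $l>p$, where $p<n$. Let $a'$ be obtained from $a$ by replacing its coordinates after the $p$th by $\delta$. Then
$$\Phi(a',b)\le\Phi(a,b).\tag{A1}$$
Indeed, in the first sum the terms with $l<p$ are unchanged. The term with $l=p$ does not increase, because $\psi'\le0$. The terms with $l>p$ become zero, and their previous total was at least $-\Lambda\delta(a_{p+1}-\delta)$. The second sum, with its coefficient, decreases by at least $\Lambda\delta(a_{p+1}-\delta)$.

**Second derivatives.** Fix directions $\dot a,\dot b$ with $\dot a_0=\dot b_0=0$. A dot denotes the corresponding directional derivative. With $w_l=\sqrt{a_lb_l}$, we have
$$\mathcal A:=\Phi_{aa}[\dot a]=\sum_lw_l^2\psi''(\alpha_l)\dot\alpha_l^2,\qquad\mathcal C:=-\Phi_{bb}[\dot b]=\sum_lw_l^2\psi''(\beta_l)\dot\beta_l^2.$$
The Cauchy–Schwarz inequality gives
$$\sum_l\frac{w_l|\dot\alpha_l|}{\sqrt{1-\alpha_l}}\le\sqrt{\Lambda\mathcal A}.$$
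Also, $\dot a_{l+1}/a_{l+1}=-\sum_{i\le l}\dot\alpha_i/(1-\alpha_i)$, and $a_{l+1}b_l\le w_i^2(1-\alpha_i)$ for $i\le l$. Consequently,
$$\sqrt{a_{l+1}b_l}\,\frac{|\dot a_{l+1}|}{a_{l+1}}\le\sqrt{\Lambda\mathcal A},\qquad w_l\frac{|\dot a_l|}{a_l}\le\sqrt{\Lambda\mathcal A}.$$
Put $e_l=\alpha_l|\dot a_l|/a_l+|\dot\alpha_l|$. These bounds and their counterparts for $b$ imply
$$\sum_lw_le_l\le2\Lambda\sqrt{\Lambda\mathcal A},\qquad a_l\max\{|\dot b_l|,|\dot b_{l+1}|\}\le w_l\sqrt{\Lambda\mathcal C}.$$
The derivatives of $a_l\psi(\alpha_l)$ and of $a_l\alpha_l=a_l-a_{l+1}$ are at most $\Lambda a_le_l$ and $a_le_l$ in absolute value, respectively. Using the antisymmetry of $\Phi$ for the terms with $\psi(\beta_l)$, we obtain
$$|\Phi_{ab}[\dot a,\dot b]|\le4\Lambda^3\sqrt{\mathcal{AC}},\qquad\Big|\sum_{l=0}^{n-1}\dot b_{l+1}(\dot a_l-\dot a_{l+1})\Big|\le2\Lambda^2\sqrt{\mathcal{AC}}.\tag{A2}$$

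**The envelope.** Write $\tilde a=\rho_x(a-\delta\mathbf 1)$ and $\tilde b=\rho_y(b-\delta\mathbf 1)$. Define
$$\Gamma(x,y)=\min_{a\in\Omega}\max_{b\in\Omega}\Big\{\theta\Phi(a,b)+\tfrac12\|x-\tilde a\|^2-\tfrac12\|y-\tilde b\|^2\Big\}.$$
This function is convex–concave. Its gradient is $(x-\tilde a,\tilde b-y)$, evaluated at the unique inner saddle point. Choosing $\tilde a=x$ or $\tilde b=y$ proves (a).

Let $(x,y)\in E_p$, and restrict the inner game to $(\tilde a,\tilde b)\in E_p$. By (A1) and antisymmetry, neither player gains by leaving $E_p$. The restricted saddle point is therefore the unrestricted one. This proves (b).

**Smooth approximations.** Let
$$\pi(a)=-\sum_{l=0}^{n-1}\ln(a_l-a_{l+1})-\ln(a_n-\delta)\ge0.$$
Define $\Gamma_t$ by adding $t\pi(a)-t\pi(b)$ to the inner objective. Its inner saddle point is interior, so $\Gamma_t$ is $C^\infty$ by the implicit function theorem. Testing with interior points $a$ gives $\limsup_{t\downarrow0}\Gamma_t\le\Gamma$. Testing with interior points $b$ gives $\liminf_{t\downarrow0}\Gamma_t\ge\Gamma$.

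Let $A,B,C$ be the Hessian blocks of $\Gamma_t$. Let $A_0,B_0,C_0$ be those of $\theta\Phi+t\pi(a)-t\pi(b)$ in the variables $\tilde a,\tilde b$, at the inner saddle point. The barriers only increase $A_0$ and $C_0$. Thus (A2) gives
$$|\langle\xi,B_0\eta\rangle|\le4\Lambda^3\sqrt{A_0[\xi]C_0[\eta]}.\tag{A3}$$

Put $J=\begin{pmatrix}A&B\\-B^{\mathrm T}&C\end{pmatrix}$, and define $J_0$ in the same way. Differentiating the optimality conditions gives $J=I-(I+J_0)^{-1}$. For $z'=(I+J_0)^{-1}z$, we have $Jz=z-z'=J_0z'$, and hence
$$\langle Jz,z\rangle=\langle J_0z',z'\rangle+\|z-z'\|^2.\tag{A4}$$
In particular, $\|Jz\|^2\le\langle Jz,z\rangle$. Taking $z_1=(\xi,0)$ and $z_2=(0,\eta)$ yields $0\preceq A,C\preceq I$ and the first two inequalities in (9). Furthermore,
$$2\langle\xi,B\eta\rangle=\langle Jz_2,z_1\rangle-\langle Jz_1,z_2\rangle=\langle J_0z_2',z_1'\rangle-\langle J_0z_1',z_2'\rangle.$$
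By (A3) and Cauchy–Schwarz, the absolute value of the right side is at most
$$8\Lambda^3\sqrt{\langle J_0z_1',z_1'\rangle\langle J_0z_2',z_2'\rangle}.$$
Together with (A4), this completes (9).

Finally, let $\xi'$ be the primal part of $z_1'$ and $\eta'$ the dual part of $z_2'$. By (A4),
$$A_0[\xi']+\|\xi-\xi'\|^2\le A[\xi],\qquad C_0[\eta']+\|\eta-\eta'\|^2\le C[\eta].$$
Apply the second inequality in (A2) to $\dot a=\xi'/\rho_x$ and $\dot b=\eta'/\rho_y$. Since $\theta\mathcal A\le A_0[\xi']$ and $\theta\mathcal C\le C_0[\eta']$, we obtain (10). ∎

### A2. Proof of Lemma 2

Let $\omega_j=m$ if $m$ divides $j$, and let $\omega_j=1$ otherwise. For $x\in\mathbb R^N$, write
$$\hat x_j=x_j/\sqrt{\omega_j},\qquad\bar x=(x_m,x_{2m},\dots,x_{nm}).$$
Set $\hat x_j=0$ for $j\notin\{1,\dots,N\}$. Put
$$k=ms,\qquad\gamma=(\mu_y/\mu_x)^{1/4},\qquad W=(1+\nu)\mu\sum_{j=1}^N\omega_j.$$
Since $\sum\omega_j=n(2m-1)$, we have $k/80\le W\le k/10$. Take $\Gamma$ from Lemma 1 with
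$$\theta=\frac W{24\Lambda},\qquad\rho_x=\gamma\sqrt m,\qquad\rho_y=\frac{\sqrt m}\gamma,$$
and define
$$F_0(x,y)=k\gamma\hat y_1+k\sum_{j=1}^N\hat y_j(\hat x_{j-1}-\hat x_j)+\Gamma(\bar x,\bar y).$$
Property (a) follows from Lemma 1(b).

**Proof of (b).** Let $S_0$ be the regularized function in (b). Define $x^\circ$ by $\hat x_i^\circ=\gamma$ for $1\le i\le N$. Define $y^{(j)}$ by $\hat y_i^{(j)}=1/\gamma$ for $1\le i\le j$ and $\hat y_i^{(j)}=0$ otherwise. Lemma 1(a) gives
$$S_0(x^\circ,y^*)\le\frac W2+\frac W8-\frac{1+\nu}2\mu_y\|y^*\|^2,$$
$$S_0(x^*,0)\ge\frac{1+\nu}2\mu_x\|x^*\|^2-\frac W8,\qquad S_0(x^*,y^{(j)})\ge k\Big(1-\frac{\hat x_j^*}\gamma\Big)-\frac W8-\frac W2.$$
Since $S_0(x^*,y)\le S_0(x^\circ,y^*)$ for every $y$, it follows that
$$(1+\nu)\|z^*\|_\mu^2\le\frac32W,\qquad\frac{\hat x_j^*}\gamma\ge1-\frac{5W}{4k}\ge\frac78.$$
The indices $j>N/2$ carry at least half of $\sum\omega_j$. Therefore
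$$(1+\nu)\mu_x\sum_{j>N/2}(x_j^*)^2\ge\frac{49}{128}W>\frac38W,$$
which proves (b).

**Proof of (c).** Replace $\Gamma$ by one of its smooth approximations. The mixed block is $B=B_1+B_\Gamma$, where $B_1$ comes from the bilinear sum. We have $\|B_1\|\le2k$ and $\|B_\Gamma\|\le1$. The blocks $A,C$ come from the regularizer alone. Put
$$U^2=s^2A[\xi]+\|B_1^{\mathrm T}\xi\|^2,\qquad V^2=s^2C[\eta]+\|B_1\eta\|^2.$$
Note that
$$(B_1^{\mathrm T}\xi)_j=\frac{k(\hat\xi_{j-1}-\hat\xi_j)}{\sqrt{\omega_j}},\qquad(B_1\eta)_j=\frac{k(\hat\eta_{j+1}-\hat\eta_j)}{\sqrt{\omega_j}}.$$
Any $m$ consecutive weights have sum at most $2m$. Over such a window, the total variation of $\hat\xi$ is thus at most $\sqrt{2m}/k$ times the norm of $B_1^{\mathrm T}\xi$ restricted to the window. The same holds for $\hat\eta$ and $B_1\eta$.

With $\bar\xi_0=0$, define the coarse matrix $B_c$ by
$$\langle\bar\xi,B_c\bar\eta\rangle=s\sum_{l=1}^n\bar\eta_l(\bar\xi_{l-1}-\bar\xi_l).$$
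The variation bounds imply
$$\|B_c\|\le2s,\qquad\|B_c^{\mathrm T}\bar\xi\|\le\sqrt2\,U,\qquad\|B_c\bar\eta\|\le\sqrt2\,V.$$
They also imply
$$\big|\langle\xi,B_1\eta\rangle-\langle\bar\xi,B_c\bar\eta\rangle\big|=k\,\Big|\sum_{l=1}^n\sum_{j=(l-1)m+1}^{lm}(\hat\eta_j-\hat\eta_{lm})(\hat\xi_{j-1}-\hat\xi_j)\Big|\le\frac{2UV}s.$$

Use Lemma 1(c) to write $\bar\xi=\xi'+\xi''$ and $\bar\eta=\eta'+\eta''$, where $\|\xi''\|\le U/s$ and $\|\eta''\|\le V/s$. Then
$$\langle\bar\xi,B_c\bar\eta\rangle=\langle\xi',B_c\eta'\rangle+\langle\xi'',B_c\bar\eta\rangle+\langle\bar\xi,B_c\eta''\rangle-\langle\xi'',B_c\eta''\rangle.$$
By (10) and $2\Lambda^2k/\theta\le3840\Lambda^3\le s$, the first term is at most $UV/s$ in absolute value. The other three contribute at most $(2\sqrt2+2)UV/s$. By (9), $|\langle\xi,B_\Gamma\eta\rangle|\le UV/s$. Altogether,
$$|\langle\xi,B\eta\rangle|\le9UV/s.$$
Finally, (9) gives $U\le(1+1/s)\sqrt{s^2A[\xi]+\|B^{\mathrm T}\xi\|^2}$, and likewise for $V$. Since $9(1+1/s)^2\le10$, (11) follows. ∎

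### A3. Proof of Lemma 3

Let $\mathcal K$ consist of the matrices with blocks $A_1+A_2$, $M$, $C_1+C_2$ such that:

- $0\prec A_1,C_1\prec2s^2I$ and $0\prec A_2,C_2\prec4sI$;
- the singular values of $M$ lie in $\{0\}\cup(\sigma,L_{xy})$;
- $\ker M^{\mathrm T}$ is invariant under $A_2$, and $\ker M$ is invariant under $C_2$.

Property (a) is immediate. To *split $H$ along $w$* means to replace it by the two endpoints of a segment through $H$ with direction $ww^{\mathrm T}$. If finitely many splittings end in $\mathcal K$, then $H\in\mathcal K^{\rm lc}$.

**Proof of (b).** The lamination hull of an open set is open, since a splitting can be translated. It therefore suffices to show that $\mathcal K\subset\operatorname{int}\mathcal K^{\rm lc}$.

Fix $H_0\in\mathcal K$, and let $H$ be close to $H_0$. Using the singular value decomposition, write the mixed block of $H$ as $M'+\Delta$. Here $M'$ has the same rank as the mixed block of $H_0$, its nonzero singular values lie in $(\sigma,L_{xy})$, and $\Delta$ is a small map from $\ker M'$ to $\ker M'^{\mathrm T}$.

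These kernels are close to the original ones. Conjugate $A_2,C_2$ by orthogonal matrices close to the identity so that the new kernels are invariant. Absorb the remaining small changes of the diagonal blocks in $A_1,C_1$. We now remove $\Delta$ in three stages.

*Rows.* Let $a_i$ be an orthonormal eigenbasis of $A_2$ in $\ker M'^{\mathrm T}$, with eigenvalues $\lambda_i$. These eigenvalues do not depend on $H$. For each $\lambda_i\ne2s$, fix $\lambda_i'\in(0,4s)$ such that $\lambda_i$ lies strictly between $\lambda_i'$ and $2s$. Split successively along
$$\Big(a_i,\ \frac{\Delta^{\mathrm T}a_i}{\lambda_i-\lambda_i'}\Big),$$
with coefficients $\lambda_i'-\lambda_i$ and $2s-\lambda_i$. At the first endpoint, row $i$ of $\Delta$ vanishes. At the second, this row is multiplied by a fixed number and the eigenvalue becomes $2s$. The dual diagonal block changes by $O(\|\Delta\|^2)$, which is absorbed in $C_1$.

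*Columns.* Apply the same operation with $C_2$ and the columns of $\Delta$, absorbing the quadratic errors in $A_1$. This only multiplies columns by fixed numbers. In each resulting matrix, $\Delta$ is small and acts between the eigenspaces of $C_2$ and $A_2$ with eigenvalue $2s$, inside the two kernels.

*Singular values.* Write the remaining $\Delta$ as $\sum_i\tau_ip_iq_i^{\mathrm T}$, with orthonormal singular vectors and $0<\tau_i<s$. Split along each $(p_i,q_i)$ with coefficients $-\tau_i$ and $s-\tau_i$. Each $\tau_i$ becomes $0$ or $s\in(\sigma,L_{xy})$. The vectors $p_i,q_i$ remain eigenvectors of $A_2,C_2$, with eigenvalues in $[s,3s]$, so the new kernels are invariant.

If $H$ is sufficiently close to $H_0$, all final matrices lie in $\mathcal K$. This proves (b).

**Proof of (c).** Let $e_i$ be the standard basis of $\mathbb R^d$. For $i=1,\dots,d$, split with coefficients $\pm\frac14$ along the vector whose $x$-part is $A^{1/2}e_i$, whose $u$-part is $se_i$, and whose other parts vanish. The block coupling $x$ with $(y,u)$ becomes
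$$M_1=(B\ \ P),\qquad P=\tfrac s4A^{1/2}\Sigma_1,$$
where $\Sigma_1$ is a diagonal sign matrix. In particular, $M_1$ has full row rank.

Put $\hat C=\operatorname{diag}(C,I)$ and $R=(M_1\hat C^{-1}M_1^{\mathrm T})^{-1/2}M_1$. Then
$$\|RY\|^2=\min\{\hat C[Y']:M_1Y'=M_1Y\},\tag{A5}$$
so $R^{\mathrm T}R\preceq\hat C$. For each $i$, split again with coefficients $\pm\frac14$, now along the vector with zero $x$-part, $v$-part $se_i$, and $(y,u)$-part $R^{\mathrm T}e_i$.

In each final matrix, the primal block lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(A,s^2I)$. The dual block lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(C,s^2I)$. With another sign matrix $\Sigma_2$, the mixed block is
$$M=\begin{pmatrix}M_1\\ \frac s4\Sigma_2R\end{pmatrix},\qquad\ker M=\ker M_1,\qquad\|M\|\le\|B\|+s<L_{xy}.$$

It remains to bound its nonzero singular values from below. Let $Y=M_1^{\mathrm T}\xi$ and $t=\|MY\|$. Let $(\eta,u)$ attain the minimum in (A5). Then
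$$s^2\big(C[\eta]+\|u\|^2\big)\le16t^2,\qquad\|B\eta\|\le\|M_1Y\|+\|Pu\|\le3t.$$
Also, $s^2A[\xi]+\|B^{\mathrm T}\xi\|^2\le16\|Y\|^2$. By (11),
$$\|Y\|^2=\langle\xi,B\eta\rangle+\langle P^{\mathrm T}\xi,u\rangle\le\frac{10}s\cdot4\|Y\|\cdot5t+\frac{4t}s\|Y\|=\frac{204\,t}s\|Y\|.$$
Every nonzero singular value of $M$ is thus at least $s/204>\sigma$. Taking $A_2,C_2$ to be small multiples of the identity shows that the final matrices belong to $\mathcal K$. ∎

### A4. Proof of Lemma 4

The approximating functions have uniformly bounded Hessians, so their gradients also converge to $\nabla f$. Take one of them sufficiently far along the sequence. Correct its values and gradients on $Z$ by bump functions with fixed disjoint supports and small coefficients. Since $\mathcal K_0$ is a compact subset of the open set $\mathcal K^{\rm lc}$, the Hessian remains in $\mathcal K^{\rm lc}$. We may therefore assume that $f$ is smooth and $\nabla^2f\in\mathcal K^{\rm lc}$ everywhere.

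**One approximation step.** Let $O$ be bounded and open, and let $\varepsilon>0$. We claim that there is $\phi\in C_c^\infty(O)$, arbitrarily small in $C^1$, such that $\nabla^2(f+\phi)$ lies in $\mathcal K^{\rm lc}$ everywhere and within $\varepsilon$ of $\mathcal K$ on $O$, outside a set of measure $\varepsilon$.

Let $V_0$ be the part of $\mathcal K^{\rm lc}$ at distance less than $\varepsilon$ from $\mathcal K$. Let $V_{j+1}$ be the union of $V_j$ and all rank-one segments with endpoints in $V_j$. These sets are open, and their union is $\mathcal K^{\rm lc}$. For large $j$, the open set $O_j=\{z\in O:\nabla^2f(z)\in V_j\}$ misses an arbitrarily small part of $O$.

At a point of $O_j$ with Hessian $H\notin V_{j-1}$, choose $w$ and $t_1,t_2>0$ such that $H-t_1ww^{\mathrm T}$ and $H+t_2ww^{\mathrm T}$ lie in $V_{j-1}$. Choose a smooth periodic function $p$ with $-t_1\le p''\le t_2$, such that $p''$ equals an endpoint outside a small fraction of the period. On a small ball about the point, add
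$$\zeta(z)\lambda^{-2}p(\lambda\langle w,z\rangle),$$
where $0\le\zeta\le1$ is a cutoff equal to one on most of the ball. The Hessian of this term is $\zeta p''ww^{\mathrm T}+O(1/\lambda)$.

For a small ball and large $\lambda$, the new Hessian lies in $V_j$ on the whole ball and in $V_{j-1}$ on most of it. If $H\in V_{j-1}$, this holds without any perturbation. By Vitali's theorem, finitely many disjoint balls of this kind cover all but an arbitrarily small part of $O_j$. Repeating the construction $j$ times proves the claim.

**Passage to the limit.** Let $O$ be an open unit lattice cube with $Z$ removed. Starting from $f_1=f$, apply the claim with $\varepsilon=1/j$ to obtain $f_{j+1}=f_j+\phi_j$. Write $H_j=\nabla^2f_j$. By integration by parts, we can require that
$$\|\phi_j\|_{C^1}\le2^{-j},\qquad\big|\langle H_i,\nabla^2\phi_j\rangle_{L^2(O)}\big|\le2^{-j}\quad(i\le j).$$
Then $f_j\to g$ in $C^1$, and $H_j\to\nabla^2g$ weakly in $L^2(O)$. Moreover,
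$$\big|\langle H_i,\nabla^2g\rangle_{L^2(O)}-\|H_i\|^2_{L^2(O)}\big|\le2^{1-i}.$$
The norms therefore converge, and so does $H_i$, strongly. Hence $\nabla^2g\in\overline{\mathcal K}$ almost everywhere in $O$.

Perform this construction in every lattice cube. The resulting $g$ is a limit of smooth functions with uniformly bounded Hessians, so its gradient is globally Lipschitz. Every perturbation vanishes near $Z$, so the values and gradients on $Z$ are preserved. ∎

### A5. Proof of Theorem 2

The proof combines the induced strong convexity of [1, 5] with polynomial preconditioning, as in [6].

Write $S=f_1(x)+\langle x,By\rangle-f_2(y)$. Queries at $(x,0)$, $(0,y)$, and $(0,0)$ give $\nabla f_1(x)$, $\nabla f_2(y)$, $B^{\mathrm T}x$, and $By$. Rescale so that $L_x=L_y=L$, and put $\kappa=\max\{\kappa_x,\kappa_y\}$. Define
$$J=\begin{pmatrix}0&B\\-B^{\mathrm T}&0\end{pmatrix},\qquad K=(L^2I+J^{\mathrm T}J)^{1/2},\qquad D=\operatorname{diag}(\mu_xI,\mu_yI)+J^{\mathrm T}K^{-1}J.$$
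Then $D\preceq2K$.

Let $G=(\nabla_xS,-\nabla_yS)(z)$ and $e=z-z^*$. We have $G=g+Je$, where $g$ is the increment of $(\nabla f_1,\nabla f_2)$ between $z^*$ and $z$. Strong convexity and cocoercivity give
$$\langle G,e\rangle\ge\max\{\|e\|_\mu^2,\|g\|^2/L\}.$$
Consequently,
$$\|e\|_D^2=\|e\|_\mu^2+\|G-g\|_{K^{-1}}^2\le3\langle G,e\rangle+4\|G\|_{D^{-1}}^2,$$
and hence
$$\|e\|_D\le4\|G\|_{D^{-1}}.\tag{A6}$$

The diagonal blocks of $D^{-1/2}$ are $\varphi_x(BB^{\mathrm T})$ and $\varphi_y(B^{\mathrm T}B)$, where
$$\varphi_i(t)=\Big(\mu_i+\frac t{\sqrt{L^2+t}}\Big)^{-1/2},\qquad i\in\{x,y\}.$$
The function $(\varphi_i(t)-\varphi_i(0))/t$ is holomorphic and bounded by $4/(\sigma^2\sqrt{\mu_i})$ for $\operatorname{Re}t>\sigma^2/2$. This half-plane contains a Bernstein ellipse of $[\sigma^2,4L_{xy}^2]$ with parameter $1+\Omega(1/\chi)$. By Bernstein's approximation theorem, there are polynomials $p_i$ of degree $\tilde O(\chi)$ such that
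$$\tfrac12\le p_i/\varphi_i\le2\quad\text{on }\{0\}\cup[\sigma^2,L_{xy}^2].$$

Substitute $z=Pw$, where $P=\operatorname{diag}(p_x(BB^{\mathrm T}),p_y(B^{\mathrm T}B))$. The new separable terms are convex and $4\kappa$-smooth. The new coupling matrix has norm at most
$$4\sup_{t\ge0}\frac t{L/\kappa+t^2/\sqrt{L^2+t^2}}=O(\sqrt\kappa).$$
By (A6), $\|w-w^*\|\le16\|PG\|$, and $PG$ is the saddle operator in the new variables. The exact proximal step $w\mapsto w^+$ with unit parameter therefore satisfies
$$\|w-w^*\|^2\ge\|w^+-w^*\|^2+\|w-w^+\|^2\ge\tfrac{257}{256}\|w^+-w^*\|^2.$$

This step remains a contraction towards $w^*$ when it is computed with error at most $10^{-3}\|w-w^+\|$. The proximal subproblem is bilinear, with unit strong convexity and concavity. By (6), it is solved to this accuracy in $O(\sqrt\kappa)$ calls, each costing $\tilde O(\chi)$ original calls. After $\tilde O(1)$ proximal steps, (5) holds. ∎
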